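\documentclass[a4paper]{article}
\usepackage{amssymb}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\cE}{\mathcal{E}}
\begin{document}

\title{Sharp Speed Limits for the Transfer of a Quantum Particle\\ between Point Traps in 3-D}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A particle in $\R^3$, bound with energy $-E$ by a point interaction, has to be moved in time $T$ to the bound state of an identical trap at distance $d$. The controls are the strengths of $n\geq2$ fixed point interactions, the two traps included, and their size is not restricted. We prove that the least probability of failure is $\exp(-(1+o(1))ET)$ as $T\to\infty$, whatever the positions of the centres. If $E\to\infty$ first, it is $\exp(-(\frac{\pi}{2}+o(1))T\log^2T/d_*^2)$, where $d_*$ is the longest step in the best chain of centres joining the traps. In the same deep trap limit, the best probability of success is asymptotic to $T^2/d^4$ as $T\to0$. The proofs use a separate mass balance at each centre and the continuation of the charges to complex time.
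\end{abstract}

\section{Introduction}

When the range of a trap is negligible with respect to the wavelength of the particle, the trap can be described by a single real number. For $n$ traps this leads to the point interaction Hamiltonians $H_\alpha$, $\alpha\in\R^n$, which act as $-\Delta$ away from $n$ points of $\R^3$ \cite{AGHH}. If $\alpha$ varies in time, bound states are coupled to the continuous spectrum, and generic periodic forcing ionizes the system completely \cite{CDFM}.

Mantile \cite{M05} proposed to use $\alpha(t)$ as a control. He studied, for one centre, the local controllability of the bound state amplitude, and raised the question of global control. Later work on point interaction controls concerns confined particles in one dimension, where the spectrum is discrete \cite{AB,M11,BLP}; see also \cite{L} for rank one controls. For regular potentials with continuous spectrum, approximate controllability between bound states in large time is known \cite{Mi,Ch}, and a positive minimal time may be needed even with unbounded controls \cite{BCT}. Adiabatic theory, with Gevrey switching on a finite interval, gives errors $\exp(-cT^s)$ with $s<1$ \cite{N}. These results do not tell how much of the wave function \emph{must} be lost to the continuum in a given time.

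In this work we answer that question for the basic global task, the transfer of the particle from one trap to another of the same depth. We optimize over all controls and find three asymptotic laws, each with its exact constant. To our knowledge, no matching upper and lower bounds of this kind were known for a bilinear Schr\"odinger equation with continuous spectrum.

Some ingredients have a history. The mass inequality of Section 3 is a local form of van Kampen's causality condition \cite{vK}, or of a storage inequality in the sense of Willems \cite{W}. Turning an inequality into an equation by fast oscillations is the principle of convex integration. Shaped emission followed by absorption is the scheme of \cite{CZKM}. The profile of Section 4 is essentially Kaiser's window \cite{KS}, and optimal windows have been used against leakage in few level systems \cite{MG}. The small time law agrees with the Friis transmission formula \cite{F}, evaluated for the slowest wave that arrives in time.

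\section{The Point Interaction Model and the Main Results}

Fix distinct points $y_1,\dots,y_n\in\R^3$, $n\ge2$, and put $d_{jl}=|y_j-y_l|$, $d=d_{12}$. For $E\notin[0,\infty)$ take $\im\sqrt E>0$ and set
\[
G_E(x)=\frac{e^{i\sqrt E|x|}}{4\pi|x|},\qquad
\Gamma_{jj}(E)=\frac{i\sqrt E}{4\pi},\qquad
\Gamma_{jl}(E)=G_E(y_j-y_l)\quad(j\neq l).
\]
For $E\geq0$ we use the limits from above. A function $\psi=u+\sum_jq_jG_{-1}(\cdot-y_j)$, with $u\in H^2(\R^3)$, satisfies
\begin{equation}\label{exp}
\psi(x)=\frac{q_j}{4\pi|x-y_j|}+p_j+o(1),\qquad x\to y_j .
\end{equation}
We call $q_j$ its \emph{charges} and $p_j$ its \emph{regular parts}. The selfadjoint operator $H_\alpha$ is defined on those $\psi$ for which $p_j=\alpha_jq_j$ for all $j$, by $H_\alpha\psi=-\Delta\psi-\sum_jq_j\delta_{y_j}$.

A \emph{control} is a piecewise smooth function $\alpha$ from a compact interval to $\R^n$. The form domain of $H_\alpha$, obtained by allowing $u\in H^1$, does not depend on $\alpha$, and the form depends on $\alpha$ only through $\sum_j\alpha_j|q_j|^2$. By Kisy\'nski's theorem \cite{K} there is a unitary propagator $U_\alpha(t,s)$. It acts continuously on the form domain, and on each smooth piece it gives strong solutions for data in the operator domain.

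A single trap at $y_j$, of strength $-\kappa/4\pi<0$, has the normalized bound state
\[
\phi^j_\kappa=\sqrt{8\pi\kappa}\;G_{-\kappa^2}(\cdot-y_j)
\]
of energy $-\kappa^2$. The best probability of transfer from $y_1$ to $y_2$ in time $T$ is
\[
P_\kappa(T)=\sup_\alpha\big|\big(\phi^2_\kappa,U_\alpha(T,0)\phi^1_\kappa\big)\big|^2 .
\]

\begin{theorem}\label{T1}
For every $\kappa>0$ and every configuration of $n\geq2$ centres,
\[
\lim_{T\to\infty}\frac1T\log\big(1-P_\kappa(T)\big)=-\kappa^2 .
\]
\end{theorem}

The geometry appears when the traps are deep. Let
\[
\underline P(T)=\liminf_{\kappa\to\infty}P_\kappa(T),\qquad
\overline P(T)=\limsup_{\kappa\to\infty}P_\kappa(T),\qquad
d_*=\min\ \max_{1\le h\le r}d_{j_{h-1}j_h},
\]
where the minimum is over all chains of indices $1=j_0,j_1,\dots,j_r=2$.

\begin{theorem}\label{T2}
Let $P$ denote either $\underline P$ or $\overline P$. Then
\begin{align}
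-\log\big(1-P(T)\big)&\sim\frac\pi2\,\frac{T\log^2T}{d_*^2}&&\text{as }T\to\infty,\label{large}\\
P(T)&\sim\frac{T^2}{d^4}&&\text{as }T\to0.\label{small}
\end{align}
\end{theorem}

\begin{remark}
Auxiliary centres do not change the laws in Theorem \ref{T1} and in (\ref{small}). In (\ref{large}) they help, and only the longest step counts: the number of steps does not enter.
\end{remark}

In Section 3 we replace the boundary conditions by inequalities, and show that the solutions of the resulting system are limits of controlled evolutions. Sections 4 and 5 give the two bounds in Theorem \ref{T1}. Sections 6 and 7 treat deep traps. The estimates on the charges are collected in Appendix A.

We write $\hat q(E)=\int e^{iEt}q(t)\,dt$ and $\langle E\rangle=(1+|E|^2)^{1/2}$. The norm $\|\cdot\|$ is that of $L^2(\R^3)$, scalar products are antilinear in the first entry, and $e_j$ is the standard basis of $\C^n$. Constants $c,C>0$ never depend on $T$ or on the control.

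\section{The Relaxed System}

A \emph{wave} on an interval $J$ is a function $\psi\in C(J;L^2)$ such that, in the sense of distributions,
\begin{equation}\label{wave}
(i\partial_t+\Delta)\psi=-\sum_jq_j(t)\delta_{y_j}
\end{equation}
with locally bounded $q_j$. It is \emph{smooth} if $\psi\in C^\infty(J;L^2)$ and $q\in C^\infty(J)$. Equation (\ref{wave}) reads
\[
\psi=\sum_jq_jG_{-1}(\cdot-y_j)+(1-\Delta)^{-1}(1+i\partial_t)\psi .
\]
Hence the regular parts $p_j$ are defined as distributions in $t$. For a smooth wave they are smooth, and Green's formula gives
\begin{equation}\label{green}
\frac d{dt}\|\psi\|^2=2\sum_j\im(\bar q_jp_j).
\end{equation}
A controlled evolution with initial state in the form domain is a wave with $p_j=\alpha_jq_j$, by approximation with strong solutions. Thus no centre emits or absorbs mass.

We now let each centre keep a store of mass. A \emph{relaxed trajectory} is a smooth wave together with functions $m_j$ such that
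\begin{equation}\label{relax}
m_j'=-2\im(\bar q_jp_j),\qquad m_j\geq0\qquad(j=1,\dots,n).
\end{equation}
Its total mass $\|\psi\|^2+\sum_jm_j$ is constant. Its time reverse $(\overline{\psi(-t)},m(-t))$ is again a relaxed trajectory.

\begin{lemma}\label{real}
Let $(\psi,m)$ be a relaxed trajectory on $[t_0,t_1]$, and put
$\Psi_\lambda(t)=\psi(t)+e^{i\lambda^2t}\sum_j\sqrt{m_j(t)}\,\phi^j_\lambda$. Then
\[
\lim_{\lambda\to\infty}\ \inf_\alpha\big\|U_\alpha(t_1,t_0)\Psi_\lambda(t_0)-\Psi_\lambda(t_1)\big\|=0 .
\]
\end{lemma}

\begin{proof}
Adding $\delta>0$ to each $m_j$ changes $\Psi_\lambda$ by at most $n\sqrt\delta$, so we may assume $m_j>0$. Let $\epsilon=\lambda^{-1/2}$. We work at one centre, drop its index, and put $r=|x-y_j|$. Let $\chi(r)$ be a cutoff equal to $1$ near $r=0$ whose support contains no other centre. Add to $\psi$ the finite sum
\begin{equation}\label{fast}
\frac{\chi(r)}{4\pi r\epsilon}\sum_{l\geq1}e^{il\lambda^2t-\sqrt l\lambda r}\Big(b_l(t)+\frac{irb_l'(t)}{2\sqrt l\lambda}\Big),\qquad b_1=\sqrt{8\pi m}.
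\end{equation}
For $l\geq2$, $b_l$ will be a polynomial in $\epsilon$ without constant term, with coefficients smooth in $t$. Then (\ref{fast}) equals $e^{i\lambda^2t}\sqrt m\,\phi^j_\lambda+O(\epsilon)$ in $L^2$. Away from the centre it solves the free equation up to $O(\lambda^{-2})$ in $L^2$, since only the terms containing $b_l''$ or derivatives of $\chi$ survive.

The new charge is $X/\epsilon$ and the new regular part is $Y/(4\pi\epsilon^3)$, where, with $\theta=\lambda^2t$,
\[
X=\epsilon q+\sum_lb_le^{il\theta},\qquad
Y=4\pi\epsilon^3p-\sum_l\Big(\sqrt l\,b_l-\frac{i\epsilon^4b_l'}{2\sqrt l}\Big)e^{il\theta}.
\]
Regard $\theta$ as an independent variable. The real trigonometric polynomial $\im(\bar XY)$ vanishes at $\epsilon=0$. By (\ref{relax}) its mean is
\[
\epsilon^4\Big(4\pi\im(\bar qp)+2\pi m'+\sum_{l\geq2}\frac{\re(\bar b_lb_l')}{2\sqrt l}\Big)=O(\epsilon^6).
\]
For $l,s\geq1$, adding $\epsilon^s\beta(t)$ to $b_{l+1}$ changes $\im(\bar XY)$ by
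\[
-\epsilon^s(\sqrt{l+1}-1)\,b_1\im(\beta e^{il\theta})+O(\epsilon^{s+1}).
\]
Since $b_1>0$, we can remove the finitely many nonzero harmonics at orders $s=1,2,3,4$ in turn. We obtain $\im(\bar XY)=O(\epsilon^5)$, together with its derivatives in $(t,\theta)$.

For small $\epsilon$, $|X|$ is bounded below. Define $\alpha_j=\re(Y/X)/(4\pi\epsilon^2)$ at $\theta=\lambda^2t$. The boundary condition fails by
\[
\varrho=\frac{Y}{4\pi\epsilon^3}-\alpha_j\frac X\epsilon=\frac{i\im(\bar XY)}{4\pi\epsilon^3\bar X}=O(\epsilon^2),\qquad \frac{d\varrho}{dt}=O(\epsilon^2\lambda^2).
\]
Subtracting $\varrho(t)\chi(\lambda r)$ restores it, and adds $O(\epsilon^2\lambda^2\lambda^{-3/2})=O(\epsilon)$ to the error in the equation. After doing this at every centre we have a function in $D(H_{\alpha(t)})$ which is $O(\epsilon)$-close to $\Psi_\lambda$ and solves $i\partial_t\psi=H_{\alpha(t)}\psi$ up to $O(\epsilon)$. Duhamel's formula concludes the proof.
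\end{proof}

\medskip
We shall produce waves from holomorphic charges. Let $h_\sigma(x)=(4\pi\sigma)^{-3/2}e^{-|x|^2/4\sigma}$, so that $\|h_\sigma\|=(8\pi\re\sigma)^{-3/4}$. Let $q$ be holomorphic in the upper half plane and near $J$, and $O(|z|^{-2})$ in each sector $\delta\le\arg z\le\pi-\delta$. An integration by parts shows that
\begin{equation}\label{heat}
w(t)=\int_0^\infty h_\sigma\,q(t+i\sigma)\,d\sigma
\end{equation}
is a smooth wave with the single charge $q$ at the origin. Since $\int_0^\infty h_\sigma\, d\sigma=1/4\pi|x|$, its regular part is
\begin{equation}\label{heatp}
\int_0^\infty(4\pi\sigma)^{-3/2}\big(q(t+i\sigma)-q(t)\big)\,d\sigma .
\end{equation}
In both integrals the path may be rotated within $|\arg\sigma|<\pi/2$. For a vector of charges we add the translates of these waves to the centres. For the charges $e^{-iEz}\xi$, with $\re E<0$, the formulas give the wave $e^{-iEt}\sum_j\xi_jG_E(\cdot-y_j)$ and $p=\Gamma(E)q$.

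\section{Traps of Finite Depth: Construction of the Transfer}

In this section and the next, $\kappa$ is fixed. We put $\Omega=\kappa^2$, $q_*=\sqrt{8\pi\kappa}$, $\phi^j=\phi^j_\kappa$, and use the time interval $I=[-T/2,T/2]$. Given $\eta,\Omega_1>0$, let
\[
b=(1+\eta)T/2,\qquad\Phi(z)=\Omega_1\sqrt{b^2-z^2}\quad\text{(principal branch)}.
\]
In the coordinates $z=b\cos(\beta-ir)$, $0<\beta<\pi$, $r>0$, of the upper half plane,
\begin{equation}\label{ell}
\re\Phi(z)-\Omega_1\im z=\Omega_1b\,e^{-r}\sin\beta\in[0,\Omega_1b].
\end{equation}

\begin{lemma}\label{up1}
$1-P_\kappa(T)\le e^{-(\Omega-o(1))T}$ as $T\to\infty$.
\end{lemma}

\begin{proof}
Take $\Omega_1<\Omega$. Only $y_1$ and $y_2$ will carry charges, so $\Gamma$ denotes here the corresponding $2\times2$ block. Put
\[
g=e^\Phi\Big/\int_Ie^\Phi,\qquad a(z)=\int_{-T/2}^zg,\qquad Q_0=q_*\big((1-a)e_1+ae_2\big).
\]
The probability density $g$ is even, is $O(T^{-1/2})$, and concentrates at $t/T=0$. Let $\psi$ be the wave given by (\ref{heat}) for the charges
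\[
q(z)=e^{i\Omega z}\big(Q_0(z)+g(z)\xi(z/T)\big),
\]
where $\xi$ is a $\C^2$-valued polynomial to be chosen.

\emph{Asymptotics.} For $t\in I$, the number $\mu=\Phi'(t)$ is a continuous function of $x=t/T$ alone, and vanishes only at $x=0$. Consider the ray from $t$ that points away from the origin and makes the angle $\arccos\frac1{1+\eta}$ with the real axis. It stays on the convex side of the hyperbola $\beta=\mathrm{const}$ through $t$, where $\sin\beta$ is no larger than at $t$. By (\ref{ell}), $|g(z)|\le g(t)e^{\Omega_1\im z}$ on this ray. Also $g(z)/g(t)-e^{\mu(z-t)}\to0$, uniformly for bounded $z-t$.

Since $\Omega_1<\Omega$, dominated convergence applies to (\ref{heat}) and (\ref{heatp}) along the ray. Writing $\Gamma_\mu=\Gamma(-\Omega+i\mu)$, we get, uniformly on $I$,
\begin{gather}
\big\|e^{-i\Omega t}\psi(t)-(1-a)\phi^1-a\phi^2\big\|\le Cg(t),\label{close}\\
e^{-i\Omega t}p=\Gamma_0Q_0+g\,(Y+o(1)),\qquad Y=q_*\frac{\Gamma_\mu-\Gamma_0}{\mu}(e_2-e_1)+\Gamma_\mu\xi(x).\nonumber
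\end{gather}
Define $m_j$ by the equation in (\ref{relax}) and $m_j(-T/2)=0$. As $\Gamma_0$ and $Q_0(t)$ are real,
\begin{equation}\label{mprime}
m_j'=g\big((1-a)\Lambda_j^1+a\Lambda_j^2+o(1)\big),\qquad
\Lambda_j^l(x)=2q_*\big((\Gamma_0)_{jl}\im\xi_j-\delta_{jl}\im Y_j\big).
\end{equation}

\emph{Choice of $\xi$.} Let $s=1-e^{-\kappa d}>0$ and $\xi^h=ih(e_2-e_1)/(2q_*(\Gamma_0)_{12})$ for $h\in\R$. The matrix $q_*^2\Gamma'(-\Omega)$ has diagonal entries $1$ and off-diagonal entries $1-s$. Hence, for $x=0$ and $\xi=\xi^h$,
\begin{equation}\label{centre}
\Lambda^1=(2s-h,\,h),\qquad\Lambda^2=(-h,\,h-2s).
\end{equation}
Start from the constant $\xi=\xi^s$. Then $\Lambda_2^1=s$ and $\Lambda_1^1=s+\varrho(\mu)$, where $\varrho$ is smooth and even and $\varrho(0)=0$. For $x<0$ add
\[
\frac{i\varrho(\mu)}{2q_*(\Gamma_\mu-\Gamma_0)_{11}}
\]
to $\xi_1$. The denominator has only a simple zero at $\mu=0$, so the correction is continuous and vanishes at $x=0$. Now $\Lambda^1=(s,s)$ for all $x\le0$. Extend $\xi$ continuously to $[-\frac12,\frac12]$ by the symmetry $\xi_2(x)=\overline{\xi_1(-x)}$.

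Fix a small $\theta_0>0$. Replace $\xi$ by a polynomial with the same symmetry at uniform distance at most $\theta_0^2$, and add $\xi^\theta$, with $|\theta|\le\theta_0$. For $t\le0$ we have $a\Lambda^2(x)=a\Lambda^2(0)+o(1)$, so integration of (\ref{mprime}) gives
\[
m_j=a\big(s(1-a)+O(\theta_0)+o(1)\big)\geq0\qquad(t\le0,\ j=1,2).
\]
By (\ref{centre}), $m_2(0)-m_1(0)=\theta+O(\theta_0^2)+o(1)$. For large $T$ we can therefore choose $\theta$ so that $m_1(0)=m_2(0)$. The symmetry gives $m_2'(t)=-m_1'(-t)$, hence $m_2(t)=m_1(-t)$ on $I$.

Thus $(\psi,m)$ is a relaxed trajectory with $m(\pm T/2)=0$. Lemma \ref{real} and (\ref{close}) yield
\[
1-P_\kappa(T)\le Cg(T/2)^2\le C\exp\Big(-\Omega_1T\big(1+\eta-\sqrt{2\eta+\eta^2}\big)\Big).
\]
Let $\eta\to0$ and $\Omega_1\to\Omega$.
\end{proof}

\section{Traps of Finite Depth: the Unavoidable Loss}

\begin{lemma}\label{low1}
$1-P_\kappa(T)\geq e^{-(\Omega+o(1))T}$ as $T\to\infty$.
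\end{lemma}

The idea is the following. If the loss were smaller, the deviation from the initial state would have to oscillate in time, with negligible local mean. But the mass balances make $n$ linear functionals of this deviation have nonnegative real part, and these functionals determine it.

\medskip
\begin{proof}
Let $\psi$ be a controlled evolution on $I$ with
\[
\psi(-T/2)=e^{-i\Omega T/2}\phi^1,\qquad\psi(T/2)=Ae^{i\Omega T/2}\phi^2+\xi,\qquad\xi\perp\phi^2,\quad\|\xi\|=\varepsilon .
\]
Suppose that $\varepsilon\le e^{-\Omega_2T/2}$, with a fixed $\Omega_2>\Omega$, along a sequence $T\to\infty$. Choose $\eta>0$ and $\Omega_1=\Omega+2\eta$ with $(1+\eta)\Omega_1<\Omega_2$.

Extend $\psi$ to a wave on $\R$, by $e^{i\Omega t}\phi^1$ before $I$ and by $Ae^{i\Omega t}\phi^2+e^{i(t-T/2)\Delta}\xi$ after $I$. Let $Q=e^{-i\Omega t}q$. The distribution $Q'$ is supported in $I$ and has integral $q_*(Ae_2-e_1)$. By (\ref{test}), $\|Q'\|_{H^{-2}}\le CT$. Applying $\partial_t-i\Omega$ to (\ref{wave}) and taking the Fourier transform $\mathcal F$ in space, we find
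\[
(|k|^2+\Omega)\,|\mathcal F\xi(k)|=\Big|\sum_je^{-ik\cdot y_j}\widehat{Q_j'}(|k|^2+\Omega)\Big| .
\]
Write $Q'=D+D_+$, where $\hat D$ is the restriction of $\widehat{Q'}$ to $(-\infty,\Omega+\eta)$. By (\ref{gram}),
\begin{equation}\label{Dplus}
\|D_+\|_{H^{-1}}\le C\varepsilon .
\end{equation}

\emph{Step 1: a weighted maximum.} Take an even $\zeta\in C_c^\infty(-1,1)$ whose integer translates $\zeta_m$ sum to $1$. Put
\[
N=\max_{|m|\le T/2+1}\|\zeta_mQ'\|_{H^{-6}}\,e^{-\Phi(m)} .
\]
The value of $\int Q'$ gives $N\geq cT^{-1}e^{-\Omega_1b}$, so $\varepsilon\le e^{-cT}N$. We may assume that
\begin{equation}\label{touch}
\|\zeta_{m_0}Q'\|_{H^{-6}}\geq\tfrac12Ne^{\Phi(m_0)}\qquad\text{for some }m_0\le0 .
\end{equation}
Otherwise exchange $y_1$ and $y_2$ and use the control $\alpha(-t)$. The new evolution has the same $\varepsilon$. By unitarity its extension is within $C\varepsilon$ of $(A/|A|)\overline{\psi(-t)}$ for all $t\in\R$. By (\ref{test}), the numbers $\|\zeta_mQ'\|_{H^{-6}}$ are then reflected, up to $O(\varepsilon)$.

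\emph{Step 2: positive functionals.} The wave $v=\psi-e^{i\Omega t}\phi^1$ vanishes before $I$. Let $f_1=-e^{-i\Omega t}(\phi^1,v)$. For $t\le T/2$ we have $\|\psi\|=1$, hence $2\re f_1=\|v\|^2$.

For $j\neq1$, the charge of $v$ at $y_j$ is $q_j$, and its regular part on $I$ is $\alpha_jq_j-e^{i\Omega t}\phi^1(y_j)$. Lemma \ref{charges}, applied to $v$, gives for $t\le T/2$
\[
2\phi^1(y_j)\Big|\int_{-\infty}^t\im Q_j\Big|=|\cE_j(t)|\le C\Big(\|v(t)\|^2+\int_{-\infty}^t\|v\|^2\Big).
\]
As $\phi^1(y_j)>0$, there is a constant $C_0$ such that the functions
\[
f_j=-i\int_{-\infty}^tQ_j+C_0\Big(f_1+\int_{-\infty}^tf_1\Big)\qquad(j\neq1)
\]
have nonnegative real part for $t\le T/2$. The vector $f=(f_1,\dots,f_n)$ vanishes before $I$, and $|f(t)|\le C(T+|t|)$ by (\ref{test}).

For $\im\omega>0$, equation (\ref{wave}) gives
\[
\hat f_1(\omega)=-\frac i\omega\sum_jS_j(\omega-\Omega)\widehat{Q_j'}(\omega),\qquad S_j(E)=\big(\phi^1,G_E(\cdot-y_j)\big).
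\]
The $S_j$ are bounded, and $S_1(E)=q_*/(4\pi(\kappa-i\sqrt E))$. Therefore $\hat f=\hat L\,\widehat{Q'}$, where the holomorphic matrix $\hat L$ is invertible and
\begin{equation}\label{symbol}
|\hat L(\omega)|\le C(|\omega|^{-1}+|\omega|^{-2}),\qquad|\hat L(\omega)^{-1}|\le C\langle\omega\rangle^{5/2}.
\end{equation}
For the inverse, use first $Q_j=i(f_j'-C_0f_1'-C_0f_1)$ for $j\neq1$, and then divide by $S_1$. By the Paley--Wiener theorem, $f=L*Q'$ with $L$ supported in $[0,\infty)$ and $\int_0^\infty e^{-2s/T}|L(s)|\,ds\le T^C$. The inverse map is causal and bounded from $H^{-3}(\R)$ to $H^{-6}(\R)$.

\emph{Step 3: the local spectrum of $Q'$.} For $|m|\le T/2+1$ and all real $t$ we have $\Phi(m)\le\re\Phi(t)+C|t-m|$. The kernel $t_+^6e^{-\nu t}/6!$ of $(\nu+\partial_t)^{-7}$ belongs to $H^6$. For a large fixed $\nu$, the definition of $N$ and (\ref{Dplus}) show that $V=(\nu+\partial_t)^{-7}D$ satisfies $|V|\le CNe^{\re\Phi}$ on $\R$.

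Moreover $V$ extends holomorphically to the upper half plane, where it is $O(e^{(\Omega+\eta)\im z})$. By (\ref{ell}), $Ve^{-\Phi-i\eta z}$ is bounded there. The maximum principle gives
\begin{equation}\label{maxp}
|V(z)|\le CNe^{\re\Phi(z)-\eta\im z}.
\end{equation}

Fix an integer $m$ with $-T/2-1\le m\le0$, and put
\[
R=\sqrt T,\qquad\mu=\Phi'(m)\in[0,C],\qquad\rho=Ne^{\Phi(m)},\qquad K(t)=e^{-\mu(t-m)-(t-m)^2/R}.
\]
We claim that, for $s\geq0$ and $\omega\geq0$,
\begin{equation}\label{micro}
\Big|\int Q'(t)K(t+s)e^{i\omega t}\,dt\Big|\le C\rho\,e^{-cR}e^{-2s/T}\langle\omega\rangle^2 .
\end{equation}
If $m-s<-(1+\eta/4)T/2$, then $K(\cdot+s)$ and its first two derivatives are $O(e^{-c(T+s)^2/R})$ near $I$. The claim follows from $\|Q'\|_{H^{-2}}\le CT$ and $\rho\geq e^{-CT}$.

In the other case $s\le CT$. The contribution of $D_+$ is at most $\varepsilon e^{CR}\langle\omega\rangle$, which is small enough. For $D=(\nu+\partial_t)^7V$ we move the path to $\im z=\eta R/2$. On the part of this line where $x=\re z$ satisfies $|x|\le(1+\eta/2)T/2$, Taylor's formula and the concavity of $\Phi$ give
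\[
\re\Phi(z)\le\Phi(x)+C\le\Phi(m)+\mu(x-m)+C .
\]
By (\ref{maxp}) and Cauchy's estimates, the integrand there is at most
\[
C\rho\,e^{-\eta^2R/4}\,e^{-\mu s}\,e^{-(x+s-m)^2/R}.
\]
On the rest of the line, $|D|\le Ne^{CT}$ and the integral of $|K(z+s)|$ is $O(e^{-cT^{3/2}})$. This proves (\ref{micro}).

\emph{Step 4: conclusion.} Integrating (\ref{micro}) against $L(s)e^{i\omega s}$, we get
\begin{equation}\label{fK}
|\widehat{Kf}(\omega)|\le C\rho\,e^{-cR}\langle\omega\rangle^2\qquad(\omega\geq0).
\end{equation}
Take the real part at $\omega=0$. We have $\re f_j\geq0$ for $t\le T/2$, and the integral of $K|f|$ over $t>T/2$ is $O(e^{-cT^{3/2}})$. Hence $\|K\re f\|_{L^1}\le C\rho e^{-cR}$. The identity
\[
\widehat{Kf}(-\omega)=2\,\widehat{K\re f}(-\omega)-\overline{\widehat{Kf}(\omega)}
\]
extends (\ref{fK}) to all real $\omega$. So $\|Kf\|_{H^{-3}}\le C\rho e^{-cR}$, and the same bound holds for $\zeta_{m'}f$ when $|m'-m|\le2$.

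Sum over $m\le m_0$, a range in which $\Phi(m)\le\Phi(m_0)$. On $(-\infty,m_0+2)$, $f$ coincides with a function of $H^{-3}$ norm at most $CTNe^{\Phi(m_0)-cR}$. By the causal inversion of Step 2,
\[
\|\zeta_{m_0}Q'\|_{H^{-6}}\le CTNe^{\Phi(m_0)-cR}.
\]
For large $T$ this contradicts (\ref{touch}).
\end{proof}

\section{Large Time Asymptotic for Deep Traps}

We begin with a classical type of estimate for entire functions.

\begin{lemma}\label{half}
Let $f$ be entire of exponential type at most $\sigma$, with $|f|\le1$ on $\R$ and $|f|\le e^{-\pi\sigma a/2}$ on $[0,\infty)$. Then
\[
\log|f(-x)|\le-\sigma\int_x^a\sqrt{(a-s)/s}\;ds\qquad(0<x<a).
\]
\end{lemma}

\begin{proof}
Let $u(z)=\sigma\im\int_{-a}^z\sqrt{1+a/s}\,ds$ in the upper half plane, with the principal root. Its even extension is harmonic outside $(-\infty,-a]\cup[0,\infty)$, and equals $0$ and $-\pi\sigma a/2$ on these half lines. Also $u=\sigma|\im z|+O(1)$, while $\log|f|\le\sigma|\im z|$ by Phragm\'en--Lindel\"of. Thus $\log|f|-u$ is subharmonic, bounded above, and nonpositive on the boundary. Hence $\log|f|\le u$, which is the claim.
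\end{proof}

\begin{lemma}\label{low2}
$-\log(1-\overline P(T))\le(\frac\pi2+o(1))\,T\log^2T/d_*^2$ as $T\to\infty$.
\end{lemma}

\begin{proof}
Fix $\eta>0$ and put
\[
\Omega=\big((1+\eta)\log T/d_*\big)^2,\qquad a=(1+\eta)(\Omega+1),\qquad\sigma=(T+3)/2 .
\]
Take $q$ and $P'$ from Lemma \ref{layers}, with $T'=T+1$ and the time interval centred at $0$. It suffices to prove $\varepsilon^2:=1-P'\geq e^{-\pi\sigma a}$ for large $T$. Suppose the contrary. By Lemma \ref{charges}, $\int_1^\infty|\hat q|^2\le C\varepsilon^2$.

Let $S$ be the set of indices that can be joined to $1$ by steps shorter than $d_*$. Then $2\notin S$, and $d_{jl}\geq d_*$ for $j\notin S$, $l\in S$. Since $\im\Gamma(E)$ is a nonnegative matrix,
\[
P'=-\sum_{j\notin S}\cE_j\le\frac1\pi\sum_{j\notin S,\,l\in S}\int|\Gamma_{jl}||\hat q_j||\hat q_l|
\le C\int e^{-d_*\sqrt{\max(-E,0)}}\,|\hat q(E)|^2\,dE .
\]
The region $E<-\Omega$ contributes at most $CT\Omega^2e^{-d_*\sqrt\Omega}=o(1)$. Hence $\int_{-\Omega}^1|\hat q|^2\geq c$. The entire function
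\[
f(z)=T^{-2}\,\frac{\sin z}z\int_{-\Omega}^1\big(\hat q(s),\hat q(z+s)\big)_{\C^n}\,ds
\]
has type at most $\sigma$. By the Schwarz inequality, for large $T$, $|f|\le1$ on $\R$ and $|f|\le\varepsilon$ on $[\Omega+1,\infty)$. Lemma \ref{half}, applied to $f(\cdot+\Omega+1)$, gives $|f(0)|\le e^{-c\sigma a}$. This contradicts $f(0)\geq cT^{-2}$.
\end{proof}

\begin{lemma}\label{up2}
$-\log(1-\underline P(T))\geq(\frac\pi2-o(1))\,T\log^2T/d_*^2$ as $T\to\infty$.
\end{lemma}

\begin{proof}
Say that a vector of masses $m$ is steered to $\tilde m$, in time $t$ and with error $\varepsilon$, if
\[
\limsup_{\kappa\to\infty}\ \inf_\alpha\Big\|U_\alpha(t,0)\sum_j\sqrt{m_j}\,\phi^j_\kappa-e^{i\kappa^2t}\sum_j\sqrt{\tilde m_j}\,\phi^j_\kappa\Big\|\le\varepsilon .
\]
Times and errors add under concatenation. By Lemma \ref{real}, a relaxed trajectory steers $m(t_0)$ to $m(t_1)$ with error $\|\psi(t_0)\|+\|\psi(t_1)\|$. In particular, waiting costs nothing. Changing the masses by $\delta$ costs $O(\sqrt\delta)$. If $e_1$ is steered to $e_2$ in time at most $T$ with error $\varepsilon$, then $1-\underline P(T)\le\varepsilon^2$.

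\emph{Pulses.} Let $q$ be a scalar holomorphic charge and $w$ its wave (\ref{heat}). Put the charge $\rho q$ at $y_j$ and $i\theta\rho q$ at $y_l$, with $\rho,\theta>0$. By (\ref{green}), the equations in (\ref{relax}) become
\begin{equation}\label{pulse}
m_j'=-\rho^2\Big(\theta\mathcal J+\frac d{dt}\|w\|^2\Big),\qquad
m_l'=\rho^2\Big(\theta\mathcal J-\theta^2\frac d{dt}\|w\|^2\Big),
\end{equation}
where $\mathcal J(t)=2\re\big(\overline{q(t)}\,w(t,y_l-y_j)\big)$. Suppose that $|q'/q-i\lambda^2|\le\mu$ on the vertical half line above $t$, with $\lambda\geq1$ and $\mu=o(\lambda)$. Then $|q(t+i\sigma)-e^{-\lambda^2\sigma}q(t)|\le e^{-\lambda^2\sigma}(e^{\mu\sigma}-1)|q(t)|$, and (\ref{heat}) gives
\begin{equation}\label{J}
\mathcal J(t)=(2+o(1))\gamma|q(t)|^2,\qquad\|w(t)\|\le C|q(t)|,\qquad\gamma=\frac{e^{-\lambda d_{jl}}}{4\pi d_{jl}} .
\end{equation}
We use the envelopes $A(z)=(1-iz/\tau)^{-K}$. In the closed upper half plane they satisfy $|A'/A|\le K/\tau$, so
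\begin{equation}\label{env}
\min\Big(\int_{-\infty}^t|A|^2,\ \int_t^\infty|A|^2\Big)\geq\frac{\tau}{2K}|A(t)|^2 .
\end{equation}
Set $\ell=\log T$ and $\vartheta=e^{-\ell^6}$. All masses below are at most $2$.

\emph{Small moves.} Take $q=e^{i\lambda^2z}A(z)$ with $K=T\ell^3$, $\tau=T/\ell$, $\lambda=\ell^5$. Then (\ref{J}) holds for all real $t$, with $\mu=\ell^4$. Let $\theta=\gamma/\mu^2$, and integrate (\ref{pulse}) from given masses $m^0$ at $t=-\infty$. By (\ref{env}), $m_l(t)\geq m^0_l$ for all $t$.

The transferred mass is $M=\rho^2\theta\int_\R\mathcal J\geq\rho^2e^{-C\ell^5}$. If $M\le2\vartheta m_j^0$, then $\rho^2=o(m_j^0)$, so $m_j(t)\geq0$ as well. Restrict this trajectory to $[-\tau,\tau]$, and note that $|A(\pm\tau)|=2^{-K/2}$. We can thus move any mass $M\le2\vartheta m_j$ from $y_j$ to $y_l$, even if $m_l=0$, in time $2T/\ell$ and with error $e^{-cT\ell^3}$. By time reversal we can empty $y_l$ into $y_j$, at the same cost, whenever $m_l\le2\vartheta m_j$.

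Choose a chain of distinct indices $1=j_0,\dots,j_r=2$ with steps at most $d_*$. With $r$ small moves we steer $e_1$ to the distribution with mass $u_i$ at $y_{j_i}$, where
\[
u_i=\vartheta^i-\vartheta^{i+1}\quad(0\le i<r),\qquad u_r=\vartheta^r .
\]
Conversely, masses $u_{r-i}+o(\vartheta^r)$ at $y_{j_i}$ can be collected at $y_2$ by $r$ reversed moves. It remains to connect these two distributions.

\emph{The main move.} Fix a small $\eta>0$. Now let
\[
b=\frac T2-\frac{(2r+1)T}\ell,\quad\lambda=\frac{(1-3\eta)\ell}{d_*},\quad\nu=\frac{\lambda^2b}2,\quad\tau=T^{1-\eta},\quad K=T^\eta .
\]
For each step of the chain, $\gamma\tau/K\geq cT^\eta$. Define
\[
B(z)=\Big(\frac{b+z+i}{b-z-i}\Big)^{i\nu},\qquad q^h(z)=\frac{B(z)}{B(0)}A(z-2h\tau)\qquad(h=1,\dots,r).
\]
In the upper half plane $|B/B(0)|\le e^{\lambda^2}$. For $|z|\le C\tau$,
\[
\frac{B'}B=\frac{2i\nu b}{b^2-(z+i)^2}=i\lambda^2+o(1),
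\]
and $|B(t)/B(0)|=1+o(1)$ for real $|t|\le C\tau$.

Let $I_h=[(2h-1)\tau,(2h+1)\tau]$ and $\delta=\exp(-T^{\eta/2})$. For $t\notin I_h$, the charge $q^h$, the norm of its wave $w^h$, and the values of $w^h$ at the other centres are $O(\delta)$. For $t\in I_h$, the part $\sigma\geq\tau$ of (\ref{heat}) is $O(\delta)$, so (\ref{J}) holds up to $O(\delta)$.

Superpose the $r$ pulses, with $q^h$ acting from $y_{j_{h-1}}$ to $y_{j_h}$ and $\theta=1$. Choose the amplitudes by
\[
\rho_h^2\int_{I_h}\mathcal J_h=\sum_{i<h}(u_i-u_{r-i})=1-\vartheta^h-\vartheta^{r-h+1};
\]
they are bounded, by (\ref{J}) and (\ref{env}). Start with the masses $u_i$ at time $-t_*$, where $t_*=b+\sqrt T$. Up to $O(T^C\delta)$, the masses change only on the intervals $I_h$, where only two of them vary:
\[
m_{j_h}=u_h+\rho_h^2\Big(\int_{(2h-1)\tau}^t\mathcal J_h-\|w^h\|^2\Big),\qquad
m_{j_{h-1}}=u_{r-h+1}+\rho_h^2\Big(\int_t^{(2h+1)\tau}\mathcal J_h-\|w^h\|^2\Big).
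\]
Both brackets are at least $-T^C\delta$, by (\ref{J}), (\ref{env}) and $\gamma\tau/K\to\infty$. Since $T^C\delta=o(\vartheta^r)$, we have a relaxed trajectory on $[-t_*,t_*]$ with final masses $u_{r-i}+o(\vartheta^r)$.

At $t=\pm t_*$, rotate the path in (\ref{heat}) to the outward ray of slope $T^{-1/2}$. On it the fraction defining $B$ has argument at least $\pi-T^{-1/2}$. Hence
\[
\|\psi(\pm t_*)\|\le\varepsilon:=T^Ce^{\lambda^2}e^{-\nu(\pi-T^{-1/2})},
\]
and the final masses have sum $1+O(\varepsilon^2)$. The three stages last $2t_*+4rT/\ell\le T$, and steer $e_1$ to $e_2$ with error $O(\varepsilon)$. Finally
\[
-\log\varepsilon^2\sim2\pi\nu\sim\frac\pi2(1-3\eta)^2\,\frac{T\ell^2}{d_*^2},
\]
and $\eta$ is arbitrary.
\end{proof}

\section{Small Time Asymptotic for Deep Traps}

\begin{lemma}\label{short}
As $T\to0$, $\overline P(T)\le(1+o(1))T^2/d^4$ and $\underline P(T)\geq(1-o(1))T^2/d^4$.
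\end{lemma}

\begin{proof}
Fix a small $\eta>0$.

\emph{Upper bound.} Take $q$ and $P'$ from Lemma \ref{layers} with $T'=(1+\eta)T$. Then $\cE_j=R_j+\sum_{l\neq j}\im C_{jl}$, where
\[
R_j=\frac1{4\pi^2}\int_0^\infty\sqrt E\,|\hat q_j|^2\,dE\le C,\qquad C_{jl}=\frac1\pi\int\overline{\hat q_j}\,\Gamma_{jl}\,\hat q_l\,dE .
\]
For $j\neq l$, $\Gamma_{jl}$ is the Fourier transform of the kernel $i(4\pi it)^{-3/2}e^{id_{jl}^2/4t}$, $t>0$. Let $0\le\zeta\le1$ be smooth, equal to $1$ near $[-1-\eta,1+\eta]$, and supported in $|t|<1+2\eta$. Multiplying the kernel by $\zeta(t/T)$ does not change $C_{jl}$. Let $\tilde\Gamma$ be the new symbol, and put $k_0=d_{jl}/(2(1+3\eta)T)$.

For $E\le k_0^2$, the derivative of the phase $Et+d_{jl}^2/4t$ has modulus at least $c(t^{-2}+|E|)$ on the support. Each integration by parts gains a factor $C\min(t,|E|^{-1/2})$. Hence $|\tilde\Gamma(E)|\le CT^3\langle E\rangle^{-2}$.

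For $E\geq k_0^2$ and $|s|\le T^{-1/4}$ we have $\sqrt{E-s/T}=\sqrt E-s/(2T\sqrt E)+O(s^2T)$. Therefore, uniformly for $E\geq k_0^2$,
\[
\tilde\Gamma(E)=\frac1{2\pi}\int\Gamma_{jl}(E-s/T)\,\hat\zeta(s)\,ds=\Gamma_{jl}(E)\,\zeta\Big(\frac{d_{jl}}{2T\sqrt E}\Big)+o(1).
\]
The Schwarz inequality now gives
\[
|C_{jl}|\le2\big(1+3\eta+o(1)\big)\frac T{d_{jl}^2}\sqrt{R_jR_l}+CT^3 .
\]
Since $\cE_1=1$ and $\cE_j\le0$ for $j\neq1$, it follows that $R_1\le1+CT$ and $R_j=O(T^2)$ for $j\neq1$. Thus
\[
P'=-\cE_2\le-R_2+2\big(1+3\eta+o(1)\big)\frac T{d^2}\sqrt{R_2}+CT^3\le\big(1+3\eta+o(1)\big)^2\frac{T^2}{d^4}.
\]

\emph{Lower bound.} Let $t_0=(1-\eta)T$ and $k=d/2t_0$, and take $0\neq g\in C_c^\infty(0,\eta)$. Consider the smooth wave with $\psi(0)=0$ and the two charges
\[
q_1=\rho\,e^{-ik^2t}g(t/T),\qquad q_2=\frac{2\pi i}k\,f,\qquad\text{where }f=\Gamma_{12}(k^2)\,\rho\,e^{-ik^2t}g\big((t-t_0)/T\big).
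\]
Choose $\rho$ so that $\frac k{2\pi}\int|q_1|^2=1-\eta$. The transforms of the charges are concentrated where $E-k^2=O(1/T)$. There
\[
\Gamma_{jj}(E)=\frac{ik}{4\pi}(1+o(1)),\qquad\Gamma_{12}(E)=\Gamma_{12}(k^2)e^{it_0(E-k^2)}+o(1).
\]
By Plancherel's theorem, $p_1=ikq_1/4\pi$ and $p_2=f/2$, up to relative errors $o(1)$ in $L^2(\R)$. Hence, uniformly in $t$,
\[
m_1(t)=m_1(0)-\frac k{2\pi}\int_0^t|q_1|^2+o(1),\qquad m_2(t)=m_2(0)+\frac{2\pi}k\int_0^t|f|^2+o(T^2).
\]
With $m_1(0)=1$ and a suitable $m_2(0)=o(T^2)$ this is a relaxed trajectory, and
\[
m_2(T)=\frac{1-\eta}{4k^2d^2}+o(T^2)=(1-\eta)^3\frac{T^2}{d^4}+o(T^2).
\]
As $\kappa\to\infty$, the $\phi^j_\kappa$ become orthogonal and tend weakly to zero. So Lemma \ref{real} gives $\sqrt{\underline P(T)}\geq\sqrt{m_2(T)}-\sqrt{m_2(0)}$. Let $\eta\to0$ in both bounds.
\end{proof}

\section{Proof of the Main Results and Final Remarks}

Theorem \ref{T1} follows from Lemmas \ref{up1} and \ref{low1}. Since $\underline P\le\overline P$, Lemmas \ref{low2} and \ref{up2} give (\ref{large}), and Lemma \ref{short} gives (\ref{small}). This proves Theorem \ref{T2}.

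The wave $e^{i\kappa^2t}\phi^1_\kappa$, with $m=0$, is a relaxed trajectory. Hence $P_\kappa$ is nondecreasing, and Theorem \ref{T1} implies $P_\kappa(T)<1$ for every $T$. The transfer is therefore approximately possible in large time, but not in any fixed time, however strong the controls.

The bounds on the unavoidable loss apply a fortiori to bounded controls. The controls that approach them, supplied by Lemma \ref{real}, are large and oscillate rapidly. We have not determined the optimal rate under a prescribed bound on $\alpha$, nor the rate for traps of different depths. The passage from Theorem \ref{T1} to (\ref{large}), which should occur when $\kappa d_*$ is of order $\log T$, also remains open.

\appendix
\section*{Appendix A: Estimates for the Charges}

Let $\chi_j\in C_c^\infty(\R^3)$ be real, with $\chi_j(y_l)=\delta_{jl}$. Testing (\ref{wave}) against it, we see that every wave satisfies
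\begin{equation}\label{test}
q_j=-i\frac d{dt}(\chi_j,\psi)-(\Delta\chi_j,\psi).
\end{equation}
For $E>0$, $4\pi E^{-1/2}\im\Gamma(E)$ is the Gram matrix of the functions $e^{-ik\cdot y_j}$ on the sphere $|k|^2=E$, with normalized measure. These functions are linearly independent, and the matrix tends to the identity as $E\to\infty$. Thus, for every $\eta>0$,
\begin{equation}\label{gram}
\im\Gamma(E)\geq c_\eta\sqrt E\qquad(E\geq\eta),
\end{equation}
while $\im\Gamma(E)=0$ for $E\le0$.

Consider a wave that vanishes for $t\le t_0$. Let $F(E)=\int_{t_0}^te^{iEs}q(s)\,ds$, and define the \emph{mass emitted by the $j$-th centre} up to time $t$ as
\[
\cE_j(t)=\frac1\pi\int_\R\im\big(\overline{F_j}\,(\Gamma F)_j\big)\,dE .
\]

\begin{lemma}\label{charges}
For such a wave,
\begin{gather}
\sum_j\cE_j(t)=\|\psi(t)\|^2\geq c\int_1^\infty\sqrt E\,|F|^2\,dE,\label{A1}\\
|\cE_j(t)|+\int\langle E\rangle^{-2}|F|^2\,dE\le C\Big(\|\psi(t)\|^2+\int_{t_0}^t\|\psi\|^2\Big),\label{A2}
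\end{gather}
with constants depending only on the centres. If $p_j\in L^2(t_1,t_2)$, then
\begin{equation}\label{A3}
\cE_j(t_2)-\cE_j(t_1)=2\int_{t_1}^{t_2}\im(\bar q_jp_j)\,dt .
\end{equation}
\end{lemma}

\begin{proof}
By Duhamel's formula $\psi=\sum_jw_j$, with $\mathcal Fw_j(t,k)=ie^{-i|k|^2t-ik\cdot y_j}F_j(|k|^2)$. Plancherel's theorem and (\ref{gram}) give (\ref{A1}). The integral in (\ref{A2}) is bounded by using (\ref{test}) and integrating by parts. To bound $\cE_j$, use (\ref{A1}) for $E\geq1$, and note that $\im\Gamma_{jj}$ and $\Gamma_{jl}$, $l\neq j$, are $O(\langle E\rangle^{-2})$ for $E\le1$.

Each $w_j$ is continuous in $L^2$. For $|k|\le1$ this is clear, and for $|k|\geq1$ it follows from (\ref{gram}) and the continuity of $\psi$. For $l\neq j$, $w_l(\cdot,y_j)$ is obtained from $q_l$ by the bounded causal multiplier $\Gamma_{jl}$. So it is locally in $L^2$, and
\[
\cE_j(t)=\|w_j(t)\|^2+2\sum_{l\neq j}\im\int_{t_0}^t\overline{q_j(s)}\,w_l(s,y_j)\,ds .
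\]
The regular part of $w_j$ at $y_j$ is $p_j-\sum_{l\neq j}w_l(\cdot,y_j)$. Apply (\ref{green}) to a time mollification of $w_j$ and pass to the limit. This gives (\ref{A3}).
\end{proof}

\begin{lemma}\label{layers}
Let $T'>T>0$ and $P_0<\overline P(T)$. There are $P'\in[P_0,1]$ and a wave, vanishing in the past, whose charges are supported in an interval of length $T'$, such that
\[
\int\langle E\rangle^{-2}|\hat q|^2\,dE\le C(1+T),\qquad\cE_j:=\cE_j(+\infty)=\delta_{j1}-P'\delta_{j2}.
\]
The constant depends only on the centres.
\end{lemma}

\begin{proof}
The functions $\hat g$, $g\in C_c^\infty(-\infty,0)$, are dense in $L^2((0,\infty),\sqrt E\,dE)$. Indeed, a tempered distribution with spectrum in a half line is the boundary value of a holomorphic function, so it cannot vanish on an interval unless it is zero. The same holds for $g\in C_c^\infty(0,\infty)$.

Given $\delta>0$, we can therefore choose $g_1\in C_c^\infty(-\infty,0)$ and $g_2\in C_c^\infty(0,\infty)$, independent of $\kappa$, such that
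\[
\mathcal F\varphi_1=i\kappa^{-3/2}e^{-ik\cdot y_1}\hat g_1(|k|^2/\kappa^2),\qquad
\mathcal F\varphi_2=-i\kappa^{-3/2}e^{-ik\cdot y_2}\hat g_2(|k|^2/\kappa^2)
\]
define unit vectors with $\|\varphi_j-\phi^j_\kappa\|\le\delta$. If $\delta$ is small, there are arbitrarily large $\kappa$, and controls $\alpha$, for which $A=(\varphi_2,U_\alpha(T,0)\varphi_1)$ satisfies $P':=|A|^2\geq P_0$.

Use the charges $\sqrt\kappa\,g_1(\kappa^2t)e_1$ for $t<0$, those of $U_\alpha(t,0)\varphi_1$ on $[0,T]$, and $A\sqrt\kappa\,g_2(\kappa^2(t-T))e_2$ for $t>T$. The wave equals $\varphi_1$ at time $0$. Once the charges have vanished, it is the free evolution of $U_\alpha(T,0)\varphi_1-A\varphi_2$, of squared norm $1-P'$.

The two added intervals have length $O(\kappa^{-2})$, and on them the norm of the wave is bounded uniformly in $\kappa$. For large $\kappa$, (\ref{A2}) gives the bound on $\hat q$. Finally $\cE_j(0)=\delta_{j1}$. These values do not change on $[0,T]$, by (\ref{A3}). After $T$ only $\cE_2$ changes, and (\ref{A1}) gives its final value $-P'$.
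\end{proof}

\end{document}
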